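\documentclass[12pt]{article}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{tikz}
\usetikzlibrary{arrows}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\title{Incomplete Pairwise Comparison Matrices and \\ Order Violations: A Proof by Parallel Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preferences forming a weakly connected directed acyclic graph can be encoded in an incomplete pairwise comparison matrix by giving every edge the same value $b>1$. Csat\'o and R\'onyai showed that the Logarithmic Least Squares Method and the Eigenvector Method (based on the completion with the smallest Perron eigenvalue) may both rank an alternative below one to which it is directly preferred. We give a short proof in which a single edge is outweighed by many parallel paths. It needs neither a system of linear equations nor numerical optimization. For either method and every fixed $b>1$, the weight ratio of the reversed pair becomes arbitrarily large on suitable graphs. On a fixed graph with $n$ vertices, however, the Eigenvector Method respects all edges if $b\ge n^n$, which shows that its ranking may depend on $b$.

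\medskip
\noindent\textbf{JEL classification number}: C44

\noindent\textbf{AMS classification number}: 15A18, 90B50, 91B08
\end{abstract}

\section{Introduction} \label{Sec1}

In the Analytic Hierarchy Process \cite{Saaty}, a decision maker estimates how many times one alternative is better than another, and the estimates are turned into positive weights. Often only some pairs are compared \cite{Harker}.

\begin{definition}
\emph{Incomplete pairwise comparison matrix}: An $n\times n$ array $\mathbf{A}=[a_{ij}]$ with unit diagonal in which, for each $i\ne j$, the entries $a_{ij}$ and $a_{ji}$ are either positive reciprocals or both missing. A \emph{completion} of $\mathbf{A}$ fills every missing pair with positive reciprocals.
\end{definition}

We deal with two ways of choosing weights $w_i>0$ so that $w_i/w_j$ is close to $a_{ij}$.

\begin{definition}
\emph{Logarithmic Least Squares Method} ($LLSM$) \cite{CW,Kw}: The weight vector minimizes the sum of $\left[\log a_{ij}-\log(w_i/w_j)\right]^2$ over the known entries.
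\end{definition}

\begin{definition}
\emph{Eigenvector Method} ($EM$) \cite{Saaty,SOD}: The weight vector is the positive right eigenvector of a completion whose Perron eigenvalue is as small as possible.
\end{definition}

If the known comparisons form a connected graph, both vectors exist and are unique up to a positive factor \cite[Theorems~2 and~4]{BFR}. We need this result only to know that the methods are well defined.

Csat\'o and R\'onyai \cite{CR} asked whether these weights respect acyclic preferences of a common intensity. They found that $LLSM$ may reverse a direct preference (their Theorem~1), that this reversal can be arbitrarily strong (Theorem~2), that $EM$ may also reverse one (Theorem~3), and that the $EM$ ranking may depend on the intensity (Proposition~3).\footnote{~The numbering is that of the arXiv version of \cite{CR}.} The first statement is proved there by a computed example, and the second by elimination in a parametric linear system. The last two rest on numerical minimization of a Perron eigenvalue over $15$ missing comparisons. Later work has proposed methods that avoid such reversals \cite{Csato,FOB}. For the reversals themselves, the recent survey \cite[Section~4.1]{CB} presents the original computed examples, and we know of no other proof.

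Here all four statements are derived from one family of graphs. On this family, $LLSM$ amounts to minimizing a quadratic in one variable. The optimal completion of $EM$ is never calculated: it is enough that it is no worse than an obvious one. The argument also gives more, since the reversal under $EM$ occurs for every intensity and can be arbitrarily strong as well. The price is that our examples are larger than those of \cite{CR}.

Section~\ref{Sec2} recalls the axiom in question. Section~\ref{Sec3} introduces the graphs and treats $LLSM$, Section~\ref{Sec4} treats $EM$, and Section~\ref{Sec5} closes with some questions.

\section{Linear order preservation} \label{Sec2}

The following notions are taken from \cite{CR}. Throughout, $G$ is a weakly connected directed acyclic graph with vertices $1,2,\dots,n$ and edge set $E$. The vertices are numbered so that $(i,j)\in E$ implies $i<j$.

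\begin{definition}
\emph{Ordinal pairwise comparison matrix}: Given $G$ and $b>1$, put $a_{ij}=b$ and $a_{ji}=1/b$ for $(i,j)\in E$, and leave all other off-diagonal entries missing.
\end{definition}

\begin{definition}
\emph{Linear order preservation} ($LOP$): A weighting method has this property if, for every such matrix, its weights satisfy $w_i\ge w_j$ for all $(i,j)\in E$.
\end{definition}

\begin{notation}
Logarithms are natural, and $\beta=\log b$. The \emph{error} of a positive vector $\mathbf{w}$ at a known entry, and its total squared error, are
\[
r_{ij}(\mathbf{w})=\log\frac{a_{ij}w_j}{w_i}=-r_{ji}(\mathbf{w}),
\qquad
Q(\mathbf{w})=\sum_{(i,j)\in E} r_{ij}(\mathbf{w})^2 .
\]
\end{notation}

Thus $LLSM$ minimizes $Q$.

\section{Linear order preservation and the Logarithmic \\ Least Squares Method} \label{Sec3}

\begin{example} \label{Ex}
For integers $k,m\ge1$, the graph $G_{k,m}$ consists of the edge $1\to2$ and $k$ \emph{routes}
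\[
2\to u_0\to u_1\to\dots\to u_m\leftarrow 1,
\]
each with its own $m+1$ inner vertices (Figure~\ref{Fig}). Numbering the inner vertices route by route, from $u_0$ to $u_m$, shows that the graph is acyclic.
\end{example}

\begin{figure}[ht]
\centering
\caption{The graph $G_{4,1}$ of Example~\ref{Ex}}
\label{Fig}
\medskip
\begin{tikzpicture}[>=triangle 45,
  every node/.style={draw,circle,minimum size=8mm,inner sep=0pt}]
\node (n1) at (0,0) {$1$};
\node (n2) at (9,0) {$2$};
\draw[->,very thick] (n1) -- (n2);
\foreach \p/\q/\h in {3/4/2,5/6/0.9,7/8/-0.9,9/10/-2}{
  \node (n\p) at (6,\h) {$\p$};
  \node (n\q) at (3,\h) {$\q$};
  \draw[->] (n2) -- (n\p);
  \draw[->] (n\p) -- (n\q);
  \draw[->] (n1) -- (n\q);
}
\end{tikzpicture}
\end{figure}

Each route, taken alone, implies $w_2/w_1=b^m$, and only one edge says otherwise. The family is a variant of \cite[Example~4]{CR}, where it is already observed that the winner of the reversed edge beats weak alternatives while the loser beats strong ones. We replace the completely joined layers of that example by disjoint paths. The next calculation is then the series and parallel rule familiar from the electrical view of least squares on graphs (see, e.g., \cite{HOS}).

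\begin{proposition} \label{P1}
Fix $b>1$ and a real number $t$. On $G_{k,m}$, the minimum of $Q(\mathbf{w})$ subject to $w_2/w_1=b^t$ is
\begin{equation} \label{eq:Q}
\beta^2\left[(1+t)^2+\frac{k}{m+2}\,(m-t)^2\right].
\end{equation}
It is attained exactly when all errors along the routes, read from $2$ to $1$, are equal to $(m-t)\beta/(m+2)$.
\end{proposition}

\begin{proof}
We have $r_{12}=(1+t)\beta$. Along a route, the $m+2$ errors telescope:
\[
r_{2u_0}+r_{u_0u_1}+\dots+r_{u_m1}=\log\left(b^{m+1}\cdot b^{-1}\cdot\frac{w_1}{w_2}\right)=(m-t)\beta .
\]
Any $m+2$ numbers with this sum can be obtained by choosing the inner weights of the route one after the other. The sum of their squares is smallest exactly when they are equal.
\end{proof}

\begin{theorem} \label{T1}
$LLSM$ violates $LOP$ for every $b>1$.
\end{theorem}

\begin{proof}
Take $k=m+2$. The bracket in \eqref{eq:Q} becomes $(1+t)^2+(m-t)^2$, which is smallest at $t=(m-1)/2$. Hence $LLSM$ gives
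\begin{equation} \label{eq:ratio}
w_2/w_1=b^{(m-1)/2}.
\end{equation}
For $m\ge2$ this exceeds $1$, although $(1,2)\in E$.
\end{proof}

\begin{remark} \label{R1}
For general $k$, the minimum of \eqref{eq:Q} is at $t=(km-m-2)/(k+m+2)$. So the ten alternatives of Figure~\ref{Fig} already give a violation, with $t=1/7$.
\end{remark}

The same graphs show that the violation has no bound.

\begin{theorem} \label{T2}
For all $b>1$ and $K>0$, there is a graph $G$ with $(1,2)\in E$ whose $LLSM$ weights satisfy $\log w_1-\log w_2\le-K$ and, when scaled so that $\prod_i w_i=1$, also $w_1-w_2\le-K$.
\end{theorem}

\begin{proof}
Take $G_{m+2,m}$ with $m$ large. The first inequality follows from \eqref{eq:ratio}.

By Proposition~\ref{P1}, all errors along the routes equal $(m+1)\beta/(2m+4)$, which lies between $0$ and $\beta$. Therefore $w_2,w_{u_0},\dots,w_{u_m}$ is a decreasing geometric progression, and $w_{u_m}<w_1$. The inner weights of each route thus have geometric mean $\sqrt{w_{u_0}w_{u_m}}<\sqrt{w_1w_2}$. So $\prod_iw_i=1$ forces $w_1w_2>1$, and by \eqref{eq:ratio}
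\[
w_2-w_1=\sqrt{w_1w_2}\left(b^{(m-1)/4}-b^{-(m-1)/4}\right)>b^{(m-1)/4}-1,
\]
which tends to infinity with $m$.
\end{proof}

\begin{remark}
Theorem~2 of \cite{CR} is stated for $w_i-w_j$, so a scale has to be specified. Under $\sum_iw_i=1$ it cannot hold for $K\ge1$. The $LLSM$ examples of \cite{CR} use $\prod_iw_i=1$, and the proof given there concerns $\log w_1-\log w_2$. Theorem~\ref{T2} covers both readings.\footnote{~In the arXiv version of that proof, the final expression tends to $1-k^2$, not to $-\infty$, as $m\to\infty$ with $k$ fixed (in the notation used there). Letting both parameters grow repairs this step.} Its proof also applies to the scalings $w_1=1$ and $w_n=1$, since each of them gives $w_1w_2>1$.
\end{remark}

\section{Linear order preservation and the Eigenvector \\ Method} \label{Sec4}

Although $EM$ does not minimize $Q$, its total squared error is controlled by the errors of any other vector.

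\begin{notation}
Let $\lambda$ be the smallest Perron eigenvalue of a completion of $\mathbf{A}$. For a positive vector $\mathbf{v}$, set $r_{ij}(\mathbf{v})=0$ at the missing entries, and let $\mathbf{M}(\mathbf{v})=\left[\exp r_{ij}(\mathbf{v})\right]$.
\end{notation}

If the missing entries of $\mathbf{A}$ are filled with $v_i/v_j$, the resulting completion is similar to $\mathbf{M}(\mathbf{v})$ through the diagonal matrix of $\mathbf{v}$. Hence
\begin{equation} \label{eq:trial}
\lambda\le\lambda_{\max}\left(\mathbf{M}(\mathbf{v})\right).
\end{equation}

\begin{proposition} \label{P2}
Let $\mathbf{w}$ be the $EM$ vector for $G$ and $b>1$. For every positive vector $\mathbf{v}$,
\[
Q(\mathbf{w})\;\le\; n(\lambda-n)\;\le\sum_{(i,j)\in E}\sinh^2 r_{ij}(\mathbf{v}).
\]
\end{proposition}

\begin{proof}
Let $[c_{ij}]$ be the optimal completion and $s_{ij}=\log(c_{ij}w_j/w_i)=-s_{ji}$. The eigenvalue equation says that $\sum_j\exp s_{ij}=\lambda$ for each $i$. Summing over $i$ and using $\cosh s\ge1+s^2/2$, we get
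\[
n\lambda=\sum_{i,j}\cosh s_{ij}\ge n^2+\sum_{i<j}s_{ij}^2\ge n^2+Q(\mathbf{w}).
\]

Now let $\mathbf{x}$ be a Perron vector of $\mathbf{M}(\mathbf{v})$ with $\sum_ix_i^2=1$. By \eqref{eq:trial},
\[
\lambda\le\mathbf{x}^\top\mathbf{M}(\mathbf{v})\,\mathbf{x}=\sum_{i,j}x_ix_j\cosh r_{ij}(\mathbf{v}).
\]
Since $\sum_{i,j}x_i^2x_j^2=1$, the Cauchy--Schwarz inequality yields
\[
\lambda^2\le\sum_{i,j}\cosh^2r_{ij}(\mathbf{v})=n^2+2\sum_{(i,j)\in E}\sinh^2r_{ij}(\mathbf{v}).
\]
It remains to note that $2n(\lambda-n)\le\lambda^2-n^2$.
\end{proof}

Both ingredients are classical. The identity for $n\lambda$ is Saaty's \cite{Saaty}, and it also underlies the comparison of inconsistency indices in \cite{AM}. The upper estimate is the Frobenius norm bound for the symmetric part of a matrix. What matters here is that, once they are combined, $n$ drops out.

\begin{theorem} \label{T3}
$EM$ violates $LOP$ for every $b>1$. More precisely, for fixed $b>1$ and $m\ge1$, the $EM$ weights of $G_{k,m}$ satisfy $w_2/w_1\to b^m$ as $k\to\infty$.
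\end{theorem}

\begin{proof}
Proposition~\ref{P1} with $t=m$ gives a vector $\mathbf{v}$ with no error along the routes and with $r_{12}(\mathbf{v})=(m+1)\beta$. Write $w_2/w_1=b^t$ for the $EM$ vector. By Propositions~\ref{P1} and~\ref{P2},
\begin{equation} \label{eq:EM}
\frac{k\beta^2}{m+2}\,(m-t)^2\le Q(\mathbf{w})\le\sinh^2\big((m+1)\beta\big).
\end{equation}
The right-hand side does not depend on $k$, so $t\to m$.
\end{proof}

\begin{remark}
Since $m$ is arbitrary, the reversed ratio is unbounded for each fixed $b$. The estimate is also explicit: for $m=1$, \eqref{eq:EM} gives $w_2>w_1$ whenever $k>3\sinh^2(2\beta)/\beta^2$. For $b=2$, one can take $k=22$.
\end{remark}

If the graph is kept fixed and $b$ grows instead, the violation disappears. As in the treatment of lexicographic completions in \cite{Csato}, it suffices to compare the optimum with one explicit completion.

\begin{proposition} \label{P3}
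If $G$ has $n$ vertices and $b\ge n^n$, the $EM$ weights satisfy $w_i>w_j$ for all $(i,j)\in E$. Consequently, the $EM$ ranking depends on $b$ for every graph on which $EM$ violates $LOP$ for some $b$, in particular for $G_{22,1}$.
\end{proposition}

\begin{proof}
Let $v_i=b^{-i/n}$. For $(i,j)\in E$, the $(i,j)$ entry of $\mathbf{M}(\mathbf{v})$ is $b^{1-(j-i)/n}$, which lies between $1$ and $b^{1-1/n}$. All other entries are at most $1$. The Perron eigenvalue is at most the largest row sum, so \eqref{eq:trial} gives $\lambda\le nb^{1-1/n}\le b$. For $(i,j)\in E$, the $i$th row of the eigenvalue equation of the optimal completion now shows that $bw_j<\lambda w_i\le bw_i$.
\end{proof}

This completes the proofs of the four statements. We add that, for $b$ near $1$, small examples work for $EM$ too.

\begin{remark} \label{R4}
If $LLSM$ reverses an edge of $G$, then $EM$ reverses it for all $b$ sufficiently close to $1$. To see this, let $\mathbf{v}$ and $\mathbf{w}$ be the $LLSM$ and $EM$ vectors. The error vectors $(r_{ij})_{(i,j)\in E}$ form an affine subspace, in which that of $\mathbf{v}$ is closest to the origin. Changing $b$ only rescales this subspace, so $r_{ij}(\mathbf{v})=\gamma_{ij}\beta$ with $\gamma_{ij}$ independent of $b$. By the Pythagorean theorem and Proposition~\ref{P2}, as $\beta\to0$,
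\[
\sum_{E}\left[r_{ij}(\mathbf{w})-\gamma_{ij}\beta\right]^2=Q(\mathbf{w})-Q(\mathbf{v})\le\sum_{E}\left[\sinh^2(\gamma_{ij}\beta)-\gamma_{ij}^2\beta^2\right]=O(\beta^4).
\]
Thus $r_{ij}(\mathbf{w})=\gamma_{ij}\beta+O(\beta^2)$. An edge is reversed exactly when its error exceeds $\beta$, and the claim follows. It applies to Figure~\ref{Fig} by Remark~\ref{R1}, and to the example with seven alternatives in \cite{CR}.
\end{remark}

For complete matrices, the dependence of the $EM$ ranking on $b$ was noticed in \cite{GLD}, and the convergence of $EM$ to $LLSM$ under small element-wise powers was proved in \cite{Tran}.

\section{Conclusion} \label{Sec5}

The two methods fail for the same reason. On $G_{k,m}$, with $m$ and $b$ fixed, each of them keeps the total squared error bounded as $k$ grows, and this is possible only if it follows the routes against the direct comparison. We have not tried to reprove the computer-based statements of \cite{CR} on the smallest examples.

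The argument leaves some questions unanswered:
\begin{enumerate}
\item How far can the bound $n^n$ in Proposition~\ref{P3} be lowered?
\item For a given $b$, how many alternatives are needed for $EM$ to violate $LOP$?
\item Is there a graph on which $LLSM$ strictly respects every edge, while $EM$ reverses one for some $b$?
\end{enumerate}

\end{document}
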